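# CORRECTING FOR √n COMPARISONS INSTEAD OF n² IN GAUSSIAN SCENARIO SCREENING FOR VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent nested simulation procedure constructs a confidence interval for Value-at-Risk after screening $n$ scenarios by paired $t$-tests, with a Bonferroni correction for order $n^2$ comparisons. In this paper, we determine how large the correction has to be when the first-stage losses are jointly normal with unknown covariance. We prove that a factor $n/g+O(\log n)$ preserves asymptotic coverage, where $g$, of order $\sqrt n$, is the number of order statistics that the screen targets. With any factor of smaller order, worst-case coverage tends to zero. We also study the stronger requirement that no targeted scenario be lost. For a screen that aims to remove the $N$ largest means, the necessary and sufficient factor is of order $N$, whatever the number of scenarios and the first-stage sample size. In the example published with the procedure, our bound lowers the factor from about 1.8 million to 279.

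## 1 INTRODUCTION

Value-at-Risk (VaR) is a quantile of portfolio loss. When the loss in each risk scenario must itself be estimated by simulation, the budget is best spent on scenarios near that quantile. Screening finds them by running a small first stage with common random numbers and discarding each scenario that is significantly larger, or significantly smaller, than too many others.

Screening of this kind comes from ranking and selection, where protecting the best of $n$ systems requires a correction for $n-1$ comparisons (Nelson et al. 2001). Lan et al. (2010) extended it to expected shortfall. To protect $n-N$ scenarios from the other $N$, they corrected for all $N(n-N)$ pairs. Zhu et al. (2025) applied this correction on both sides of a band of order statistics to construct a confidence interval (CI) for VaR. They observed 100% coverage at a nominal level of 90% and attributed it mainly to the Bonferroni inequality. To our knowledge, these are the best available guarantees for such screens under arbitrary unknown covariance.

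Another stream of literature shows that some ranking claims need no correction. Gutmann and Maymin (1987) proved that one two-sided test can verify that the observed winner is the true best. Hung and Fithian (2019) and Goldwasser et al. (2025) extended this result, and Sood (2025) treated normal vectors with any known covariance, including verification of an entire top set. A screen, however, estimates the covariance and usually certifies only part of the top set. Al Mohamad et al. (2022) observed that rank intervals based on Tukey's test are conservative without ties, and recalibrated them numerically for independent observations with known variances.

In this paper, we ask how many comparisons the screen of Zhu et al. (2025) actually has to pay for. A wrong test rarely discards a scenario, because the rule counts wins. A wrongly discarded scenario rarely damages the CI, because another survivor can supply the endpoint. Under joint normality, we quantify both effects. Retaining the whole band requires a factor of order $n$ (Theorem 2), and preserving coverage requires a factor of order $\sqrt n$ (Theorem 1). Both orders are optimal for this screening rule in the worst case.

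Section 2 describes the procedure and its new calibration. Section 3 proves the guarantees, Section 4 evaluates them on an example, and Section 5 concludes.

## 2 A RECALIBRATED PROCEDURE FOR VAR CONFIDENCE INTERVALS

Let $V(\mathbf Z)=\mathbb E[X\mid\mathbf Z]$ be the loss in scenario $\mathbf Z$, and let $\mathrm{VaR}$ be its $(1-p)$-quantile, where $p\in(0,1)$ is fixed. Split the error probability as $\alpha=\alpha_{\rm out}+\alpha_{\rm screen}+\alpha_{\rm est}$. Following Zhu et al. (2025), let $k_{\min}$ and $k_{\max}$ be the smallest and largest $k$ with

$$n^n\Big(\frac{1-p}{k}\Big)^k\Big(\frac{p}{n-k}\Big)^{n-k}\ge\exp\Big(-\tfrac12\chi^2_{(1),1-\alpha_{\rm out}}\Big).$$

The screen targets a band of $g=k_{\max}-k_{\min}+2$ scenarios. There are $N_1=n-k_{\max}-1$ scenarios above the band and $N_2=k_{\min}-1$ below it, so $n=N_1+g+N_2$. A Taylor expansion gives

$$N_1=np+O(\sqrt n),\qquad g\sim 2z_{1-\alpha_{\rm out}/2}\sqrt{np(1-p)}.\tag{1}$$

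For a test level $\beta\in(0,1/2)$, the procedure is as follows.

1. **Scenarios and first stage.** Generate $n$ independent scenarios. Simulate $m\ge2$ losses for each, using common random numbers.

2. **Pairwise tests.** Say that $i$ *beats* $j$, written $i\succ j$, if the paired $t$-statistic of $i$ against $j$ exceeds $d=t_{m-1,1-\beta}$.

3. **Screening.** Call a scenario *high* if it beats at least $n-N_1$ others, and *low* if at least $n-N_2$ others beat it. Discard the high and low scenarios, and let $\mathcal I$ be the set of survivors.

4. **Second stage and interval.** Draw fresh samples for the survivors. Let $\hat L$ be the smallest new sample mean minus $z_{1-\alpha_{\rm est}/2}$ times its standard error. Let $\hat U$ be the largest new sample mean plus the same multiple of its standard error.

We write $\beta=\alpha_{\rm screen}/M$ and call $M$ the *correction factor*. The calibration of Zhu et al. (2025) is $M=N_1(n-N_1)+N_2(n-N_2)$. We propose

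$$M^*=\frac{n+g-2}{g}+2H_{N_1}+2H_{N_2},\qquad H_k=\sum_{i=1}^k\frac1i.\tag{2}$$

Nothing else changes. For the same first-stage data, lowering $M$ can only shrink $\mathcal I$.

## 3 THEORETICAL GUARANTEES

We make the following assumptions.

**Assumption 1** The distribution function of $V(\mathbf Z)$ is continuous, and it is strictly increasing at $\mathrm{VaR}$.

**Assumption 2** Given the scenarios, the $m$ first-stage loss vectors are independent draws from an $n$-variate normal distribution with an unknown nonsingular covariance matrix.

These are the conditions of Zhu et al. (2025), with normality stated jointly so that the paired $t$-tests are exact. Except in Theorem 1, probabilities are conditional on the scenarios. We label the means so that $V_1>\dots>V_n$, and the band is $\gamma=\{N_1+1,\dots,N_1+g\}$.

Suprema below are over all such means and covariances. A scenario is discarded on an open set of data, so the probability that given scenarios are discarded is lower semicontinuous in the parameters. Examples for lower bounds may therefore have ties and singular covariances.

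It is convenient to view the tests geometrically. Let $u=(1,\dots,1)^\top/\sqrt m$. For $x\in\mathbb R^m$, put $a(x)=u^\top x$, and let $s(x)$ be $d$ times the sample standard deviation of the entries of $x$. Then

$$K=\{x:a(x)>s(x)\}$$

is an open convex cone containing $u$. If $X_i\in\mathbb R^m$ holds the samples of scenario $i$, then $i\succ j$ exactly when $X_i-X_j\in K$. In particular, $\succ$ is transitive.

Call a linear combination of $X_1,\dots,X_n,u$ a *contrast*. Each contrast has the form $\mu u+\sigma G$, with $G$ standard normal in $\mathbb R^m$. We call $\mu$ its mean and $\sigma$ its scale. Write $\mu_i=\sqrt m\,V_i$, and let $\sigma_{ij}$ be the scale of $X_i-X_j$. These scales satisfy the triangle inequality. A contrast with nonpositive mean lies in $K$ with probability at most $\beta$.

**Lemma 1.** *Under Assumption 2, let $D,D_1,\dots,D_r$ be contrasts, where $D$ has positive scale and nonpositive mean. Then*

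$$\mathbb P(D,D_1,\dots,D_r\in K)\le2\beta\,\mathbb P\big(a(D)>0,\ a(D_1)>0,\dots,a(D_r)>0\big).$$

*Proof.* Rescale so that $D=G-\delta u$ with $\delta\ge0$. By regression, $D_l=b_lD+W_l$, where the $b_l$ are scalars and $(W_1,\dots,W_r)$ is independent of $D$. Condition on the $W_l$.

The event on the right contains the event on the left. Unless it is empty, it has the form $\{t_0<a(D)<t_1\}$ with $0\le t_0<t_1\le\infty$. Either $t_0=0$, or $t_0=-a(W_l)/b_l$ for some $l$ with $b_l>0$. Put $v=0$ in the first case and $v=-W_l/b_l$ in the second. Then $a(v)=t_0$, and the event on the left implies $D-v\in K$.

Let $F(t)=\mathbb P(s(G)<t)$. The projection of $D$ orthogonal to $u$ is standard normal and independent of $a(D)$. Translating a centered ball cannot increase its standard normal measure (Anderson 1955). Hence, given $a(D)=t_0+t$, the probability that $D-v\in K$ is at most $F(t)$.

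Given the event on the right, $a(D)-t_0$ has a density on $(0,\infty)$ proportional to

$$e^{-t^2/2}\,e^{-(t_0+\delta)t}\,\mathbf 1\{t<t_1-t_0\}.$$

This is the half-normal density times a nonincreasing function, so $a(D)-t_0$ is stochastically smaller than $|a(G)|$. The conditional probability of the event on the left is thus at most $\mathbb EF(|a(G)|)=2\beta$. □

Lemma 1 compares significant wins with wins in the sample mean. Conditioning on regression residuals is the device of Lee et al. (2016), which Sood (2025) applied to ranks. Anderson's inequality lets it work when every pair has its own variance estimate.

**Lemma 2.** *Under Assumption 2, let $\mathcal S$ be a fixed set of $k+1$ scenarios, and let $y$ be its member with the largest mean.*

*(a) The probability that some $c\ne y$ in $\mathcal S$ beats all other members of $\mathcal S$ is at most $2\beta$.*

*(b) The probability that there is a nonempty set $\mathcal H\subseteq\mathcal S\setminus\{y\}$ whose members all beat every member of $\mathcal S\setminus\mathcal H$ is at most $2\beta H_k$.*

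*Proof.* For (a), apply Lemma 1 with $D=X_c-X_y$ and the differences between $X_c$ and the remaining members. The probability for a given $c$ is at most $2\beta$ times the probability that $c$ has the largest sample mean in $\mathcal S$. Sum over $c$.

For (b), list $y$ first, followed by the other $k$ members in a uniformly random order independent of the data. If $\mathcal H$ exists, its first member in the list beats all of its predecessors, including $y$. Apply Lemma 1 conditionally on the order. The probability that the $i$th scenario after $y$ beats all its predecessors is at most $2\beta$ times the probability that it has the largest sample mean among the first $i$ after $y$. Averaged over the order, the latter probability is $1/i$. Sum over $i$. □

Part (a) is a Studentized version of the known verification result for the winner. Part (b) allows a dividing line at any position chosen by the data.

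Because the CI is built from the extreme survivors, it does not need all of $\gamma$. Say that $\mathcal I$ *brackets* the band if

$$\min_{i\in\mathcal I}V_i\le V_{N_1+g}\quad\text{and}\quad\max_{i\in\mathcal I}V_i\ge V_{N_1+1}.$$

**Proposition 1.** *Under Assumption 2, for all $N_1,N_2,g\ge1$, $m\ge2$ and $\beta\in(0,1/2)$,*

$$1-(1-\beta)^{\lfloor\max(N_1,N_2)/g\rfloor}\ \le\ \sup\mathbb P(\mathcal I\text{ does not bracket the band})\ \le\ M^*\beta.$$

*Proof.* We begin with two deterministic facts. First, a low scenario has one of the $N_2$ smallest sample means, so at most $N_2$ scenarios are low. Second, every high scenario $c$ beats every low scenario $z$. Indeed, $c$ beats at least $N_2+g$ scenarios, and at least $N_1+g$ scenarios beat $z$. These numbers sum to more than $n$, so $c\succ i\succ z$ for some $i$.

Suppose that the first bracketing inequality fails. Put $y=N_1+g$ and $\mathcal S=\{y,\dots,n\}$. All $N_2+1$ members of $\mathcal S$ have then been discarded.

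If $y$ is high, it beats at least $N_2+g$ scenarios, of which at most $N_2$ have smaller means. It therefore beats at least $g$ of the $N_1+g-1$ scenarios with larger means. By Markov's inequality, this has probability at most $(N_1+g-1)\beta/g$.

If $y$ is not high, let $\mathcal H$ be the set of high members of $\mathcal S$. All other members of $\mathcal S$ are low. By the two facts, $\mathcal H$ is nonempty and its members beat all the others. By Lemma 2(b), this has probability at most $2\beta H_{N_2}$.

Negating the losses gives the bound $(N_2+g-1)\beta/g+2\beta H_{N_1}$ for the second bracketing inequality. The four terms sum to $M^*\beta$.

For the lower bound, assume by symmetry that $N_2\ge N_1$. Give the first $N_1$ scenarios a constant loss $R$, and give the band the constant loss zero. From the last $N_2$ scenarios, form $J=\lfloor N_2/g\rfloor$ groups of size $g$. The members of a group share one standard normal loss, independently across groups, and any leftover scenarios have loss zero.

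As $R\to\infty$, the first $N_1$ scenarios beat all the rest with probability tending to one, and are then high. Each group beats the whole band with probability $\beta$, independently of the other groups. If one does, each member of the band is beaten by at least $N_1+g$ scenarios and is low. No scenario among the first $N_1+g$ then survives. □

Proposition 1 is a finite-sample result. For small $\beta$ its bounds are nearly proportional to $\max(N_1,N_2)/g$ and $M^*$, whose ratio tends to $\max(p,1-p)$ by (1). We now turn to the coverage of $\mathrm{VaR}$ itself. In the next theorem, the second-stage sample sizes tend to infinity first, and then $n\to\infty$. The model and the first-stage size $m\ge2$ may depend on $n$.

**Theorem 1** *(a) Let $\beta=\alpha_{\rm screen}/M^*$, so that $\beta$ is of order $n^{-1/2}$. For every sequence of models satisfying Assumptions 1 and 2, the limit inferior of $\mathbb P(\mathrm{VaR}\in[\hat L,\hat U])$ is at least $1-\alpha$.*

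*(b) If $\beta\sqrt n\to\infty$, there is a sequence of models satisfying Assumptions 1 and 2 for which $\mathbb P(\mathrm{VaR}\in[\hat L,\hat U])\to0$.*

*Proof.* For (a), we use two results of Zhu et al. (2025). Their Proposition 1 states that

$$\mathbb P(V_{N_1+g}\le\mathrm{VaR}\le V_{N_1+1})\to1-\alpha_{\rm out}.$$

Under Assumption 1, this is a binomial probability that does not depend on the model. Their Proposition 3 states that $[\hat L,\hat U]$ contains the means of all survivors with limiting probability at least $1-\alpha_{\rm est}$ as the second-stage sizes grow. It concerns only the fresh samples, so it holds for any $\beta$. When both events occur and $\mathcal I$ brackets the band, the CI contains $\mathrm{VaR}$. Proposition 1 above and a union bound prove (a).

For (b), choose $A\to\infty$ with $A^2=o(\beta\sqrt n)$, and put $J=\lfloor\sqrt n/A^2\rfloor$. Then $\beta J\to\infty$ and $A=o(\sqrt n)$. Let $Z$ be uniform on $(0,1)$. Call a scenario *upper* if $Z>1-p+A/\sqrt n$, and *middle* if $1-p\le Z\le1-p+A/\sqrt n$. Divide $(0,1-p)$ into $J$ equal cells. Define

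$$X=\varepsilon Z+\varepsilon^{-1}\mathbf 1\{Z\text{ is upper}\}+\sum_{j=1}^J\xi_j\mathbf 1\{Z\in\text{cell }j\}+\varepsilon W(Z).$$

The common random numbers are independent standard normals $\xi_1,\dots,\xi_J$ and an independent Brownian motion $W$. Both assumptions hold, and $\mathrm{VaR}=\varepsilon(1-p)$.

The number of upper scenarios is $N'=np-A\sqrt n+O_{\mathbb P}(\sqrt n)$. By (1), with probability tending to one,

$$N'\le N_1\quad\text{and}\quad N_1+g-N'\le2A\sqrt n.$$

Each cell has an expected count of at least $(1-p)A^2\sqrt n$. By Chernoff's bound, all cells contain at least $2A\sqrt n$ scenarios with probability tending to one. With probability $1-(1-\beta)^J\to1$, the $m$ draws of some $\xi_j$ form a vector in $K$.

Since $K$ is open, we can take $\varepsilon=\varepsilon_n$ so small that two further statements hold with probability at least $1-1/n$. Every upper scenario beats every scenario that is not upper. For each $j$ whose draws lie in $K$, every scenario in cell $j$ beats every middle scenario.

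On the intersection of these events, the upper scenarios are high and the middle scenarios are low. Thus $\max_{i\in\mathcal I}V_i<\mathrm{VaR}$. As the second-stage sizes grow, $\hat U$ converges to this maximum, which proves (b). □

Theorem 1 identifies $\sqrt n$ as the order of the correction needed for coverage. If $m/\log n\to\infty$, then $d\sim\sqrt{2\log(1/\beta)}$ under both calibrations, so the critical value falls asymptotically from $2\sqrt{\log n}$ to $\sqrt{\log n}$.

Some procedures, including that of Lan et al. (2010), require every targeted scenario to survive. To analyze this requirement, let

$$\Lambda(\lambda)=\mathbb P(G+\lambda u\in K),\qquad h=\Lambda'(0)/\beta=\mathbb E[a(G)\mid G\in K]>0.$$

Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $\Lambda$ is log-concave, and

$$\Lambda(\lambda)\le\beta e^{h\lambda}\quad\text{for all }\lambda\in\mathbb R.\tag{3}$$

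**Lemma 3.** *Under Assumption 2, suppose that $\mu_y>\mu_c>\mu_z$ and $\sigma_{cz}\le\sigma_{cy}/24$. Put $\lambda=(\mu_c-\mu_z)/\sigma_{cz}$. Then*

$$\mathbb P\big(c\succ y,\ c\succ z,\ X_z-X_y+56(\mu_c-\mu_z)u\notin K\big)\le4\beta e^{-h\lambda/4}.$$

The proof is in Appendix A. Lemma 3 is an approximate converse to transitivity: if $c$ wrongly beats $y$ and also beats a nearby scenario $z$, then $z$ almost beats $y$. Many wrong wins can therefore be charged to a few such scenarios $z$.

**Theorem 2** *Under Assumption 2, for all $1\le N<n$, $m\ge2$ and $\beta\in(0,1/2)$,*

$$1-(1-\beta)^N\le\sup\mathbb P(\text{some scenario }i>N\text{ beats at least }n-N\text{ others})\le4000N\beta.$$

*Consequently, for $N_1,N_2,g\ge1$,*

$$1-(1-\beta)^{\max(N_1,N_2)}\le\sup\mathbb P(\gamma\not\subseteq\mathcal I)\le4000(N_1+N_2)\beta.$$

*Proof.* For the lower bound, give the first $N$ scenarios independent standard normal losses. Give scenario $N+1$ the constant loss $0$ and the rest the constant loss $-1$. Scenario $N+1$ reaches $n-N$ wins as soon as it beats one of the first $N$, which has probability $1-(1-\beta)^N$. For $N=N_1$, this scenario belongs to $\gamma$. The second display therefore follows from this example and the first display, applied to the losses and to their negatives.

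For the upper bound, call the first $N$ scenarios the *top* and the others the *bottom*. Renumber the bottom as $1,\dots,n-N$ in decreasing order of mean. Below, $c$ and $z$ denote bottom scenarios and $y$ denotes a top scenario.

Let $w(c)\ge1$ count the bottom scenarios that $c$ does not beat, including itself. Then $c$ has at least $n-N$ wins exactly when it beats at least $w(c)$ top scenarios. Call such a $c$ *lost*. A lost scenario has $w(c)\le N$.

*Step 1: lost scenarios with $c>4w(c)$.* We use random thinning in the manner of Clarkson and Shor (1989). Fix an integer $j\ge1$, and keep each bottom scenario independently with probability $1/(2j)$.

Suppose that the data contain a $c>2j$ with $w(c)\le j$. Then $c$ beats at least $j$ of its predecessors. Given the data, the following three events are independent:

- $c$ is kept, which has probability $1/(2j)$.
- No other scenario that $c$ fails to beat is kept, which has probability at least $1/2$.
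- Some predecessor that $c$ beats is kept, which has probability at least $1-e^{-1/2}>1/3$.

Together they produce the event in Lemma 2(a) for the kept set. Hence such a $c$ exists with probability at most $24j\beta$. For a lost $c>4w(c)$, take $j$ to be the power of two in $[w(c),2w(c))$. Summing over powers of two below $2N$ bounds the probability of this case by $96N\beta$.

From now on, the indices $c$ and $z$ are at most $4N$.

*Step 2: close pairs.* Put

$$\ell_c=1+\tfrac12\log(4N/c),\qquad\lambda_{cz}=(\mu_c-\mu_z)/\sigma_{cz}.$$

Say that $z>c$ is *close* to $c$ if $h\lambda_{cz}\le\ell_c$. Assign weight $1/z$ to scenario $z$. Let $\mathcal C$ be the event that some $c$ beats scenarios close to it of total weight at least one. By (3), Markov's inequality and comparison with an integral,

$$\mathbb P(\mathcal C)\le\beta\sum_{c\le4N}e^{\ell_c}\log\frac{4N}c\le4eN\beta\int_0^1x^{-1/2}\log\frac1x\,dx<44N\beta.$$

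A similar comparison gives

$$\sum_{c\le4N}\frac{e^{-\ell_c/4}}c\le8e^{-1/4}<7.\tag{4}$$

*Step 3: charging top scenarios.* For each $y$, define

$$R_y=\max\{1/w(c):c\succ y,\ c\le4w(c)\},$$

with $R_y=0$ if there is no such $c$. If a scenario with $c\le4w(c)$ is lost, then $\sum_yR_y\ge1$. It therefore suffices to prove

$$\mathbb E[R_y;\mathcal C^c]\le3850\beta,\tag{5}$$

since $96+44+3850<4000$.

Fix $y$ and put $\delta_c=(\mu_y-\mu_c)/\sigma_{cy}$. For $i=0,1,\dots$, define the bin

$$\mathcal B_i=\{c:i\le120h\delta_c<i+1\}.$$

By (3), a member of $\mathcal B_i$ beats $y$ with probability at most $\beta e^{-i/120}$. In each nonempty bin, collect members from the largest index downward until their weight reaches three or the bin is exhausted. Call the resulting set $\mathcal Z_i$, and let $z_i$ be its smallest index. Its weight is at most four. These sets do not depend on the data.

Suppose that $\mathcal C$ does not occur and that $c\in\mathcal B_i$ attains $R_y$. Note that $R_y\le\min(1,4/c)$. We distinguish four cases.

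(i) If $c\in\mathcal Z_i$, then $R_y\le\sum_{z\in\mathcal Z_i}(4/z)\mathbf 1\{z\succ y\}$. This sum has expectation at most $16\beta e^{-i/120}$.

(ii) If $c<z_i\le w(c)$, then $R_y\le z_i^{-1}\sum_{z\in\mathcal B_i,\,z<z_i}\mathbf 1\{z\succ y\}$. This has expectation at most $\beta e^{-i/120}$.

(iii) If $h\delta_c\ge\ell_c/4$, then $R_y$ is at most the sum of $(4/c)\mathbf 1\{c\succ y\}$ over all such $c$ in all bins. By (3) and (4), this has expectation at most $28\beta$.

(iv) Otherwise, $c<z_i$, $w(c)<z_i$ and $h\delta_c<\ell_c/4$. Since the bin was not exhausted, $\mathcal Z_i$ has weight at least three. Its members not beaten by $c$ have weight at most $w(c)/z_i<1$. Its beaten members that are close to $c$ also have weight less than one. Thus $c$ beats members of $\mathcal Z_i$ that are not close to it and have total weight at least one.

*Step 4: bounding case (iv).* Call a pair $(c,z)$ *admissible* if, for some $i$, we have $c\in\mathcal B_i\setminus\mathcal Z_i$, $z\in\mathcal Z_i$, $h\delta_c<\ell_c/4$ and $h\lambda_{cz}>\ell_c$. For such a pair,

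$$h\delta_z<\ell_c/4+1/120<h\lambda_{cz}/2.$$

The triangle inequality now gives

$$\mu_c-\mu_z=\delta_z\sigma_{zy}-\delta_c\sigma_{cy}\le\delta_z\sigma_{cz}+(\delta_z-\delta_c)\sigma_{cy}\le\frac{\mu_c-\mu_z}2+\frac{\sigma_{cy}}{120h}.$$

Hence $\mu_c-\mu_z\le\sigma_{cy}/(60h)$. Since $h\lambda_{cz}>1$, we also have $\sigma_{cz}\le\sigma_{cy}/60$. It follows that $\sigma_{zy}\ge59\sigma_{cy}/60$ and $56(\mu_c-\mu_z)\le\sigma_{zy}/h$.

Define

$$E_z=\{X_z-X_y+(\sigma_{zy}/h)u\in K\},\qquad F_{cz}=\{c\succ y,\ c\succ z\}\setminus E_z.$$

By (3), $\mathbb P(E_z)\le\beta e^{1-i/120}$ for $z\in\mathcal Z_i$. By Lemma 3, $\mathbb P(F_{cz})\le4\beta e^{-\ell_c/4}$ for admissible pairs.

In case (iv), each $z$ found in Step 3 satisfies $E_z$ or $F_{cz}$, and their weights sum to at least one. Using $R_y\le\min(1,4/c)$, we obtain

$$R_y\le\sum_i\sum_{z\in\mathcal Z_i}\frac{\mathbf 1_{E_z}}z+\sum_{(c,z)\text{ admissible}}\frac4c\,\frac{\mathbf 1_{F_{cz}}}z.$$

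By (4), the right side has expectation at most $4e\beta\sum_ie^{-i/120}+448\beta$. Since $\sum_ie^{-i/120}<121$, the four cases together give

$$\mathbb E[R_y;\mathcal C^c]\le\big(121(17+4e)+28+448\big)\beta<3850\beta.$$

This proves (5). □

Theorem 2 shows that, up to an absolute constant, a one-sided screen pays only for the $N$ scenarios it aims to remove. The number of scenarios it protects does not enter. The constant has not been optimized, and the bound improves numerically on $N(n-N)\beta$ only when $n-N>4000$.

## 4 NUMERICAL EXAMPLE

We evaluate the bounds for the smaller budget in Table 1 of Zhu et al. (2025). No simulation is involved. Their settings are $p=0.01$, $\alpha_{\rm out}=0.06$ and $\alpha_{\rm screen}=0.01$, and their allocation rule gives $n=9449$ at budget $5\times10^5$. Then $k_{\min}=9336$ and $k_{\max}=9372$, so $N_1=76$, $g=38$ and $N_2=9335$.

Table 1: Calibrations for bracketing the band with probability at least 0.99.

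| Calibration | Correction factor | Critical value for $m=10$ |
|---|---|---|
| Zhu et al. (2025) | 1,776,538 | 19.5 |
| Sufficient, by Proposition 1 | 279 | 6.9 |
| Necessary, by Proposition 1 | more than 243 | more than 6.7 |

The proposed factor is more than 6,000 times smaller than the original one, and it is within 15% of the smallest factor that guarantees bracketing.

## 5 CONCLUSIONS

In this paper, we have determined the worst-case order of the multiplicity correction for scenario screening by counts of paired $t$-tests, under jointly normal first-stage losses. A factor of order $n$ retains the target band, and a factor of order $\sqrt n$ preserves the asymptotic coverage of the VaR interval. The second calibration is explicit and changes one constant in the existing procedure. The lower bounds concern this screening rule and do not exclude better rules. Extending the upper bounds to nonnormal losses remains open.

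## A PROOF OF LEMMA 3

Put $\rho=\sigma_{cz}/\sigma_{cy}\le1/24$, and write

$$D=\frac{X_c-X_y}{\sigma_{cy}}=G-\delta u,\qquad D'=\frac{X_c-X_z}{\sigma_{cz}}=G'+\lambda u,$$

where $\delta>0$ and $\mathrm{Cov}(G,G')=rI$ with $|r|\le1$. The event in the lemma says that $D,D'\in K$ and

$$x:=D-\rho D'+56\rho\lambda u\notin K.$$

Exponential tilting and (3) give, for every real $t$,

$$\mathbb E[e^{ta(G')};D\in K]=e^{t^2/2}\Lambda(rt-\delta)\le\beta\exp\{t^2/2+h(rt-\delta)\}.\tag{6}$$

The same holds with $G$ in place of $G'$ and $r=1$.

*Case $\lambda\ge h$.* If $D'\in K$ and $a(D')\le28\lambda$, then $56\lambda u-D'\in K$. Together with $D\in K$, this would give $x\in K$. The event therefore requires $a(G')>27\lambda$. By (6) with $t=\lambda$, its probability is at most

$$\beta\exp\{\lambda^2/2+h\lambda-27\lambda^2\}\le\beta e^{-h\lambda}.$$

*Case $\lambda<h$.* By (6) with $t=h$, each of the events $\{D\in K,\ a(G)>2h\}$ and $\{D\in K,\ a(G')>2h\}$ has probability at most $\beta e^{-h^2/2}$. With $t=-h$,

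$$\mathbb P(D\in K,\ a(D)<h/4)\le e^{h^2/4+h\delta}\,\mathbb E[e^{-ha(G)};D\in K]\le\beta e^{-h^2/4}.$$

At a cost of at most $3\beta e^{-h\lambda/4}$, we may thus assume that

$$h/4\le a(D)\le2h,\qquad0<a(D')\le3h.$$

In particular, $a(D-\rho D')\ge h/8$.

Let $Q(v)=a(v)^2-s(v)^2$, and let $Q(\cdot,\cdot)$ be the associated symmetric bilinear form. We have $Q(D)>0$ and $Q(D')>0$. Since $a(x)>0$ and $x\notin K$,

$$0\ge Q(x)\ge Q(D-\rho D')+112\rho\lambda\,a(D-\rho D')>-2\rho\,Q(D,D')+14\rho\lambda h.$$

Hence $Q(D,D')>7\lambda h$. The vector $v=2D+D'$ lies in $K$ and satisfies $Q(v)>28\lambda h$ and $a(v)\le7h$. Therefore

$$a(v)-s(v)\ge\frac{Q(v)}{2a(v)}>2\lambda,$$

that is, $v-2\lambda u\in K$. This contrast has mean at most $-\lambda$ and scale between one and three. By (3), it lies in $K$ with probability at most $\beta e^{-h\lambda/3}$. Adding the bounds proves the lemma. □
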